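# A dimension threshold for the EM algorithm for Fredholm equations of the first kind

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chae, Martin and Walker study the EM (Richardson–Lucy) algorithm for Fredholm equations between probability densities, and then apply it to functions that are not densities. We determine how far convergence of the fitted values extends, for exact data and kernels of bounded range in $\mathbb R^d$. For uniformly bounded non-negative solutions and a constant start, the worst-case Kullback–Leibler residual on a unit ball, averaged over $m$ iterations, has exact order $m^{-1/2}$ for $d=1$, $1/\log m$ for $d=2$, and $1$ for $d\ge3$. For uniform blur over a ball in $\mathbb R^3$, we give an explicit bounded positive solution whose data are never fitted from a constant start. The usual assumption of finite initial divergence can be relaxed to growth $o(R^2)$ on balls of radius $R$, but not to $R^2\chi(R)$ for any $\chi\to\infty$. Without a bound on the range, the algorithm can fail for a convolution on the line.

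*Keywords:* deconvolution; expectation–maximization; lower bound; recurrence; spectral synthesis.

## 1 Introduction

Deblurring an image and recovering a mixing density both lead to a Fredholm equation of the first kind,
$$f(x)=\int_\Theta k(x,\theta)\,p(\theta)\,d\theta,\qquad x\in\mathbb X. \tag{1}$$
Here $f$ and $k\ge0$ are known, each $k(\cdot,\theta)$ integrates to one, and $p\ge0$ is sought. The EM algorithm for (1) (Richardson, 1972; Lucy, 1974; Vardi and Lee, 1993) is
$$p_{m+1}(\theta)=p_m(\theta)\int_{\mathbb X}\frac{k(x,\theta)f(x)}{f_m(x)}\,dx,\qquad f_m(x)=\int_\Theta k(x,\theta)\,p_m(\theta)\,d\theta. \tag{2}$$
With $D$ the Kullback–Leibler divergence, $D(f,f_m)$ is non-increasing and $D(p,p_{m+1})\le D(p,p_m)-D(f,f_m)$. Therefore
$$D(f,f_m)\le D(p,p_0)/m. \tag{3}$$
For these inequalities see Csiszár and Tusnády (1984), Resmerita et al. (2007), Chae et al. (2017) and the survey of Clason et al. (2018). Pouchol and Verdier (2019) treat measure-valued solutions. All of this work concerns data of finite mass, and we know of no convergence theorem for (2) without that restriction.

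Chae et al. (2017, Section 6) go on to use the algorithm for functions that are not densities, assuming that the integrals of $k$ in each variable are bounded. They handle a solution $u$ that changes sign by solving for $p=u+t$, with $t$ a large constant. On a domain of infinite volume this $p$ is not integrable, and (3) says nothing unless $u\in L^2$. The difficulty is also present on bounded domains, where $D(p,p_0)$ typically grows like the volume. So (3) does not tell us whether a given part of a large image is fitted after a number of iterations independent of the size of the image.

We settle this for kernels on subsets of $\mathbb R^d$ that vanish when $|x-\theta|>1$. Take $p_0=1$ and $0\le p\le2$, and average the divergence between $f$ and $f_j$ on a unit ball over $j\le m$. The worst case over domains, kernels and solutions has exact order
$$\gamma_1(m)=m^{-1/2},\qquad \gamma_2(m)=1/\log m,\qquad \gamma_d(m)=1\quad(d\ge3).$$
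On unbounded domains we give two sufficient conditions for local convergence of $f_m$, one of them in the averaged sense. Examples with unique solutions show that neither can be substantially weakened. For $d\ge3$, the shifted algorithm fits the data for every bounded $u\in L^{2d/(d-2)}$, and no larger exponent will do. These examples do not contradict Theorem 3.1 of Chae et al., which is about densities.

The closest earlier work that we know of concerns partial differential equations. Gallay and Slijepčević (2001, 2015) bound the time-averaged local dissipation of extended dissipative systems by $T^{-1/2}$ in one dimension and $1/\log T$ in two, and find non-gradient behavior in higher dimensions. Their framework has continuous time and a bounded energy density, so it does not cover (2), but our upper bounds share its idea of a local energy balance. We also borrow exponential weights from Gaffney (1959), and cutoffs from the recurrence criterion of Nash-Williams (1959). Our two convolution examples adapt the counterexamples to spectral synthesis of Schwartz (1948) and Malliavin (1959).

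Section 2 fixes the setting and gives the simplest example of failure. Section 3 proves the convergence theorems, and Section 4 shows that their hypotheses are sharp. The worst-case rates are found in Section 5. Section 6 treats signed solutions and deconvolution, and Section 7 lists what remains open.

## 2 The algorithm

Let $\mathbb X,\Theta\subset\mathbb R^d$ be Borel sets, and write $Ku=\int k(\cdot,\theta)u(\theta)\,d\theta$ and $K^*g=\int k(x,\cdot)g(x)\,dx$. Call $k\ge0$ *local* if $K^*1=1$ and $k(x,\theta)=0$ for $|x-\theta|>1$. Any other bounded range reduces to this one by a change of scale.

Put $\ell(a,b)=a\log(a/b)-a+b$, with $0\log0=0$ and $0/0=0$. This function is jointly convex and homogeneous, and
$$(\sqrt a-\sqrt b)^2\le\ell(a,b)\le(a-b)^2/b. \tag{4}$$
Let $B_R$ be the ball of radius $R$ about the origin, and $D_R(g,h)=\int_{B_R}\ell(g,h)$. By (4), $D_R(f,f_m)\to0$ implies $f_m\to f$ in $L^1(B_R)$.

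Except in Theorem 6.3, we assume throughout that $k$ is local, that $f=Kp$ with $p\ge0$, and that $p_0>0$. We also assume that $p$, $p_0$ and $\ell(p,p_0)$ are integrable on bounded sets. By induction $p_m>0$ almost everywhere on $\{p>0\}$, so $f_m>0$ wherever $f>0$.

Three elementary facts will be needed. First, mass is conserved locally. If $A^+$ is the set of points within distance one of $A$, Fubini's theorem gives
$$\int_Ap\le\int_{A^+}f,\qquad \int_Ap_m\le\int_{A^+}f\quad(m\ge1). \tag{5}$$

Second, information travels at finite speed: $p_{m+1}(\theta)$ depends only on the values of $p_m$ and $f$ within distance two of $\theta$.

Third, a positive fixed point solves another Fredholm equation with the same iterates. Suppose that $q>0$, and that $g=f/Kq$ is positive with $K^*g=1$. Then the *tilted kernel* $g(x)k(x,\theta)$ is local and maps $q$ to $f$. The factor $g$ cancels in (2), so the tilted kernel produces the same $p_m$. Its fitted values are $gf_m$, and
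$$\ell(f,gf_m)=g\,\ell(Kq,f_m). \tag{6}$$

For densities, a positive fixed point must fit the data whenever a solution exists. This is false for bounded functions.

**Example 2.1.** Let $\mathbb X=\Theta=\mathbb R^3$, and let $K=K^*$ average over unit balls. The function $e_s(x)=\sin(s|x|)/|x|$ is a superposition of plane waves with frequencies of length $s$. Hence
$$Ke_s=\widehat k(s)\,e_s,\qquad \widehat k(s)=3(\sin s-s\cos s)/s^3.$$
Let $\lambda\approx4.493$ be the first positive zero of $\widehat k$. Differentiating in $s$ at $\lambda$ gives $K\cos(\lambda|\cdot|)=3\lambda^{-2}(\sin\lambda)\,e_\lambda$. So (1) holds with
$$p(\theta)=1+\tfrac12\cos(\lambda|\theta|),\qquad f(x)=1+\frac{3\sin\lambda}{2\lambda^2}\,\frac{\sin(\lambda|x|)}{|x|}.$$
Since $Ke_\lambda=0$, we have $K^*f=1$. From any constant start, therefore, $p_m=f_m=1$ for all $m\ge1$, although $f(0)\approx0.67$.

The Fourier transform of $\cos(\lambda|\cdot|)$ involves the normal derivative of surface measure on a sphere, as in Schwartz (1948). The next section shows that no such example exists for a local kernel on the line or in the plane.

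## 3 Convergence properties

We localize both inequalities behind (3). One lemma controls the error in each.

**Lemma 3.1.** *Let $u,v\ge0$ have finite integrals $M$ and $N>0$, and put $H=\int(\sqrt u-\sqrt v)^2$. If $0\le\eta_0\le\eta\le\eta_0+\omega$ on $\{u+v>0\}$, then*
$$\log\frac MN\int\eta^2u-\Big(\frac MN-1\Big)\int\eta^2v\ \ge\ \tfrac12\eta_0^2\,\ell(M,N)-36\,\omega^2H.$$

*Proof.* The case $M=0$ is immediate. Otherwise put $a=\int\eta^2u/M$ and $b=\int\eta^2v/N$. The left side equals $a\,\ell(M,N)+(a-b)(M-N)$, and $a\ge\eta_0^2$. By the triangle and Cauchy–Schwarz inequalities,
$$\frac12\Big\|\frac uM-\frac vN\Big\|_1\le\frac{\|u-v\|_1}{\max(M,N)}\le\frac{\sqrt H\,(\sqrt M+\sqrt N)}{\max(M,N)}.$$
The oscillation of $\eta^2$ is at most $2\eta_0\omega+\omega^2$. With $s=|\sqrt M-\sqrt N|\le\sqrt H$, it follows that
$$|a-b|\,|M-N|\le4(2\eta_0\omega+\omega^2)\,s\sqrt H\le\tfrac12\eta_0^2s^2+32\,\omega^2H+4\,\omega^2H.$$
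Finally, $s^2\le\ell(M,N)$ by (4). ∎

**Proposition 3.1.** *Let $\eta\ge0$ be continuous on $\mathbb R^d$ and tend to zero at infinity. Let $\underline\eta(z)$ be its minimum within distance one of $z$, and $\omega(z)$ its oscillation within distance two of $z$. Then, for $m\ge0$,*
$$\int\eta^2\ell(p,p_{m+1})+\frac12\int\underline\eta^2\ell(f,f_m)\le\int\eta^2\ell(p,p_m)+36\int\omega^2(\sqrt p-\sqrt{p_m})^2, \tag{7}$$
$$\int\eta^2\ell(f,f_{m+1})\le\int\eta^2\ell(f,f_m)+36\int\omega^2(\sqrt f-\sqrt{f_m})^2. \tag{8}$$

*Proof.* We may take $\eta$ compactly supported. The general case follows by monotone convergence from $(\eta-\varepsilon)_+$, whose oscillation is no larger.

Put $\rho=f/f_m$ and $\tau=K^*\rho$, so that $p_{m+1}=\tau p_m$. Assume that $\ell(p,p_m)$ is integrable on bounded sets; (7) then passes this property to $m+1$. Convexity gives $\ell(f,f_m)\le K\ell(p,p_m)$ and $\ell(\tau,1)\le K^*\ell(\rho,1)$. Hence $f\log\rho$ and $p_m\tau\log\tau$ are integrable on bounded sets, which justifies the uses of Fubini's theorem below.

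By Jensen's inequality, $\log\tau\ge K^*\log\rho$. Therefore
$$\begin{aligned}\int\eta^2\{\ell(p,p_m)-\ell(p,p_{m+1})\}&=\int\eta^2\{p\log\tau-p_m(\tau-1)\}\,d\theta\\&\ge\int\{K(\eta^2p)\log\rho-K(\eta^2p_m)(\rho-1)\}\,dx.\end{aligned}$$
At each $x$ with $f_m(x)>0$, apply Lemma 3.1 to $u=k(x,\cdot)p$ and $v=k(x,\cdot)p_m$. Whenever $k(x,\theta)>0$, the oscillation of $\eta$ within distance one of $x$ is at most $\omega(\theta)$. So the last integrand is at least
$$\tfrac12\underline\eta^2\ell(f,f_m)-36\,K\{\omega^2(\sqrt p-\sqrt{p_m})^2\}.$$
Integrating in $x$ gives (7).

Jensen's inequality also gives $f\log(f_{m+1}/f_m)\ge\rho\,K(p_m\log\tau)$. Therefore
$$\int\eta^2\{\ell(f,f_m)-\ell(f,f_{m+1})\}\ge\int p_m\{K^*(\eta^2\rho)\log\tau-K^*(\eta^2)(\tau-1)\}\,d\theta.$$
Apply Lemma 3.1 to $u=k(\cdot,\theta)\rho$ and $v=k(\cdot,\theta)$. The expression in braces on the right is at least $-36\,K^*\{\omega^2(\sqrt\rho-1)^2\}$. Integrating against $p_m$ gives (8). ∎

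Apart from ensuring that the integrals are finite, the normalization $K^*1=1$ was used only within distance two of the support of $\eta$. We rely on this in Section 5.

The first consequence is a form of (3) in which essentially only the region within distance of order $\sqrt m$ counts.

**Theorem 3.1.** *Let $k$ be local and $w_m(z)=\exp\{-|z|/(18\sqrt m)\}$. For every $d$ and $m\ge1$,*
$$\int w_m\,\ell(f,f_m)\le\frac9m\int w_m\,\ell(p,p_0).$$
*In particular, if $D_R(p,p_0)=o(R^2)$ as $R\to\infty$, then $D_R(f,f_m)\to0$ for every fixed $R$.*

*Proof.* Take $\eta^2=w_m$ and put $\varepsilon=1/(18\sqrt m)$. Then $\omega\le2\eta\sinh\varepsilon\le3\varepsilon\eta$, so $36\,\omega^2\le w_m/m$. Also $\underline\eta^2\ge0.9\,w_m$. Let $E_j=\int w_m\ell(p,p_j)$, $L_j=\int w_m\ell(f,f_j)$ and $\beta=1+1/m$. We may assume $E_0<\infty$. By (4), (7) and (8),
$$E_{j+1}+0.45\,L_j\le\beta E_j,\qquad L_{j+1}\le\beta L_j.$$
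The first inequality gives $0.45\sum_{j<m}\beta^{-j-1}L_j\le E_0$. By the second, each summand is at least $\beta^{-m-1}L_m\ge L_m/4$. Hence $L_m\le9E_0/m$.

For the last claim, $E_0=\int_0^\infty e^{-s}D_{18s\sqrt m}(p,p_0)\,ds=o(m)$. ∎

The second consequence places a growth condition on the data alone.

**Theorem 3.2.** *Let $k$ be local, and let $N_n>0$ satisfy*
$$\int_{\{||x|-n|\le4\}}f\le N_n,\qquad n\ge1. \tag{9}$$
*Then, for integers $1\le R<S$ and $m\ge1$,*
$$\frac1m\sum_{j=1}^mD_R(f,f_j)\le\frac{74}m\,D_{S+3}(p,p_0)+720\Big(\sum_{n=R+1}^S\frac1{N_n}\Big)^{-1}. \tag{10}$$
*In particular, if $\sum_n1/N_n=\infty$, the left side tends to zero for every $R$. This holds for all bounded $p$ when $d\le2$.*

*Proof.* Let $Z=\sum_{n=R+1}^S1/N_n$ and $t_n=1/(ZN_n)$. Let $\eta$ be radial and equal to one on $B_{R+1}$. For $R<n\le S$, let it fall linearly by $t_n$ between radii $n$ and $n+1$, so that it vanishes outside $B_{S+1}$. A ball of radius two overlaps at most five of these annuli, so
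$$\omega(z)^2\le5\sum_nt_n^2\,\mathbf 1\{n-2<|z|<n+3\}.$$
By (5) and (9), for $j\ge1$,
$$\int\omega^2(\sqrt p-\sqrt{p_j})^2\le\int\omega^2(p+p_j)\le10\sum_nt_n^2N_n=10/Z.$$
Since $\omega\le1$, and $\omega=0$ outside $B_{S+3}$, the first step of (7) gives $\int\eta^2\ell(p,p_1)\le37\,D_{S+3}(p,p_0)$. Summing (7) over steps $1,\dots,m$ proves (10).

For the limit, let $m\to\infty$ and then $S\to\infty$. For bounded $p$ one can take $N_n=Cn^{d-1}$. ∎

Theorem 3.1 also gives information about $p_m$ when the solution is identifiable. Suppose that $\mathbb X=\Theta=\mathbb R^d$, that $k$ is continuous, and that no other non-negative locally finite measure solves (1). By (5), the sequence $(p_m)$ is vaguely relatively compact. If $D_R(p,p_0)=o(R^2)$, every limit point solves (1), so $p_m\to p$ vaguely.

## 4 Equations on which the algorithm fails

The remaining examples with local kernels, apart from the ball average, come from one construction on the shells
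$$A_n=\{z\in\mathbb R^d:n/3\le|z|<(n+1)/3\},\qquad n\ge0.$$
Given positive sequences $(P_n)$ and $(r_n)$, put $\Phi_{-1}=0$ and
$$\Phi_n=P_n\,\frac{r_nr_{n+1}}{r_n+r_{n+1}},\qquad y_n=\frac1{\Phi_n}\sum_{j=0}^nr_j(\Phi_{j-1}+\Phi_j). \tag{11}$$
Define functions $q=P_n/|A_n|$ and $u=(-1)^ny_n\,q$ on $A_n$.

**Lemma 4.1.** *There is a bounded local kernel on $\mathbb X=\Theta=\mathbb R^d$, with $K1\le2$ and $K$ injective on locally integrable functions, such that*
$$\frac{Ku}{Kq}=(-1)^nr_n\ \text{ on }A_n,\qquad K^*\Big(\frac{Ku}{Kq}\Big)=0,\qquad\int_{A_0}Kq=\frac{\Phi_0}{r_0}. \tag{12}$$
*It sends mass from $A_n$ only to $A_n\cup A_{n+1}$. Both $K$ and $K^*$ preserve the class of functions that are constant on shells.*

*Proof.* Describe $z\in A_n$ by its direction $\sigma$ and by the fraction $s$ of the volume of $A_n$ lying within radius $|z|$. This identifies each shell, under normalized volume, with $[0,1)\times S^{d-1}$ under the uniform probability measure. On that space let
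$$J_n(s,\sigma;s',\sigma')=\Big(1+\sum_{l\ge1}2^{-l}\cos(\pi ls)\cos(\pi ls')\Big)\,\psi_n(\sigma,\sigma').$$
Here $\psi_n(\cdot,\sigma')$ is the uniform density on the cap about $\sigma'$ of angular radius $\delta_n\in[\frac1{2n+2},\frac1{n+1}]$. For $d=1$ the cap is a single point.

The kernel $J_n$ is non-negative and symmetric, and integrates to one in each variable. Its eigenfunctions are products of cosines and spherical harmonics. By the Funk–Hecke formula, each eigenvalue of $\psi_n$ is an analytic function of the radius that tends to one as the radius tends to zero. Choose $\delta_n$ outside the countable set where some eigenvalue vanishes. The eigenfunctions span a dense set of continuous functions, so $J_n$ is then injective on $L^1$.

Put $\alpha_n=r_n/(r_n+r_{n+1})$. For $\theta\in A_n$, define
$$k(x,\theta)=J_n(x;\theta)\Big\{\frac{1-\alpha_n}{|A_n|}\mathbf 1_{A_n}(x)+\frac{\alpha_n}{|A_{n+1}|}\mathbf 1_{A_{n+1}}(x)\Big\}.$$
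This kernel moves a point by at most $1/3$ along its sphere and $2/3$ radially, so it is local. It is bounded because $\psi_n\le C|A_n|$, and $K1\le2$ because $|A_n|$ is non-decreasing. If $Kv=0$, injectivity of $J_0,J_1,\dots$ shows in turn that $v=0$ on $A_0,A_1,\dots$.

Functions constant on shells are preserved because $J_n$ integrates to one in each variable. Now $(1-\alpha_n)P_n=\Phi_n/r_n$ and $\alpha_{n-1}P_{n-1}=\Phi_{n-1}/r_n$, so
$$\int_{A_n}Kq=\frac{\Phi_{n-1}+\Phi_n}{r_n},\qquad\int_{A_n}Ku=(-1)^n\frac{\Phi_ny_n-\Phi_{n-1}y_{n-1}}{r_n}=(-1)^n(\Phi_{n-1}+\Phi_n).$$
This proves the first and third parts of (12). The second is the identity $(1-\alpha_n)r_n=\alpha_nr_{n+1}$. ∎

Suppose that $\varepsilon>0$ satisfies $\varepsilon y_n\le1/2$ for all $n$, and let $p=q+\varepsilon u$. Then $p$ is the unique solution for the data $f=Kp$. The ratio $g=f/Kq$ lies in $[\frac12,\frac32]$ and satisfies $K^*g=1$. So $q$ is a fixed point of (2), although $Kq\ne f$ on every shell.

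**Theorem 4.1.** *Fix any $d\ge1$. Each of the following occurs for some bounded local kernel on $\mathbb R^d$, with a unique locally integrable solution $p$ and a start satisfying $\frac12\le p/p_0\le\frac32$.*

*(a) Given $N_n>0$ with $\sum1/N_n<\infty$ and $N_{n+1}/N_n$ bounded away from zero and infinity, condition (9) holds, but $p_m=p_0$ for all $m$ and $f_0\ne f$ on $B_1$.*

*(b) Given a positive function $\chi(R)\to\infty$, we have $D_R(p,p_0)\le R^2\chi(R)$ for all $R$, but $f_m$ does not converge to $f$ in $L^1(B_1)$.*

*Proof.* In both parts we take $P_n=1/r_n$, where $(r_n)$ is summable with successive ratios bounded away from zero and infinity. Then $\Phi_n$ is bounded away from zero and infinity, and $(y_n)$ is bounded. Define $p=q+\varepsilon u$ as above.

(a) Take $P_n=N_{1+\lfloor n/3\rfloor}$ and $p_0=q$. The left side of (9) is at most the integral of $p$ over $\{||\theta|-n|\le5\}$, which is at most $CN_n$. Dividing $p$ and $p_0$ by $C$ finishes the proof.

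(b) Choose integers $T_i\uparrow\infty$, $i\ge1$, such that $\chi(R)\ge18\cdot512^i$ for $R\ge T_i/3$. Put $S_i=16^iT_i$ and
$$r_n=\sum_{i\ge1}\frac{2^{-i}S_i}{(n+S_i)^2}.$$
Then $\sum r_n\le2$ and $\frac14\le r_{n+1}/r_n\le1$. For every $i$ and $n$,
$$P_n\le2^{i+2}\max(S_i,\ n^2/S_i). \tag{13}$$
Let $p_0=q$ on the shells with $T_i\le n\le S_i$ for some $i$, and $p_0=p$ on the others.

By (4) and (13), the $i$th block of shells contributes at most $2^iS_i^2=512^iT_i^2$ to $D_R(p,p_0)$. It contributes only if $T_i\le3R$. Summing over these $i$ gives $D_R(p,p_0)\le R^2\chi(R)$.

Now apply Theorem 3.1 to the tilted kernel, whose solution is $q$, at $m=m_i=4^{-i}S_i^2$. The function $\ell(q,p_0)$ vanishes on the $i$th block and is at most $q$ elsewhere. On $A_n$ we have $w_m\le\min(1,Cm^2/n^4)$. So (6) and (13) give
$$\int w_m\,g\,\ell(Kq,f_m)\le\frac Cm\Big(2^iS_iT_i+\frac{2^im^2}{S_i}\sum_{n>S_i}n^{-2}\Big)\le2C\,2^{-i}.$$
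Hence $f_{m_i}\to Kq\ne f$ in $L^1(B_1)$. ∎

Thus the series test in Theorem 3.2 is exact for sequences with bounded successive ratios, and the quadratic order in Theorem 3.1 cannot be exceeded by any factor tending to infinity.

## 5 Worst-case rates on large domains

The same construction gives lower bounds for problems of finite mass, where the algorithm does eventually fit the data. Constants in this section depend only on $d$, and $\asymp$ denotes equality up to such constants.

**Theorem 5.1.** *Let $m\ge2$ and $p_0=1$.*

*(a) For all $\mathbb X,\Theta\subset\mathbb R^d$, every local kernel and every solution $0\le p\le2$,*
$$\frac1m\sum_{j=1}^mD_1(f,f_j)\le C\gamma_d(m).$$
*For $d=1$, also $D_1(f,f_m)\le Cm^{-1/2}$.*

*(b) There are bounded domains, a local kernel and a unique solution $\frac12\le p\le\frac32$, all depending on $m$, such that*
$$D_1(f,f_j)\ge c\,\gamma_d(m)\qquad\text{for every }j\le m.$$

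*Proof.* (a) In (10) take $R=1$ and $N_n=Cn^{d-1}$, and note that $D_{S+3}(p,1)\le CS^d$. Choose $S\asymp m^{1/2}$ for $d=1$, $S\asymp m^{1/4}$ for $d=2$, and $S=2$ otherwise. The last claim follows from Theorem 3.1, since $\int_{\mathbb R}w_m=36\sqrt m$.

(b) For an integer $L\ge1$ to be chosen, apply Lemma 4.1 with
$$P_n=|A_n|,\qquad\Gamma=\Big(\sum_{n=1}^L\frac1{P_n}\Big)^{-1},\qquad r_0=1,\qquad r_n=\frac\Gamma{P_n}\quad(n\ge1).$$
Then $q=1$. The sequence $(r_n)$ is non-increasing, so $\Phi_n\asymp P_nr_{n+1}\asymp\Gamma$ for all $n\ge0$. Since $\sum_{n\le L}r_n=2$, (11) gives $y_n\le C$ for $n\le L$. Fix $\varepsilon>0$, depending only on $d$, with $\varepsilon y_n\le\frac12$ for these $n$.

Restrict to $\Theta=A_0\cup\dots\cup A_L$ and $\mathbb X=\Theta\cup A_{L+1}$, with $p=1+\varepsilon u$. The solution is still unique, and $g=f/f_0$ lies in $[\frac12,\frac32]$. The restriction does not change $g$ on $A_0,\dots,A_L$, so $K^*g=1$ on $A_0,\dots,A_{L-1}$. By (12),
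$$\int_{A_0}(\sqrt f-\sqrt{f_0})^2=(\sqrt{1+\varepsilon}-1)^2\,\Phi_0\ge c_0\Gamma. \tag{14}$$

Suppose that $d\ge2$. By induction, for $j\le L$ we have $p_j=1$ and $f_j=f_0$ on $A_0,\dots,A_{L-j}$. Take $L=m$. Since $P_n\asymp(n+1)^{d-1}$, we get $\Gamma\asymp\gamma_d(m)$. The claim follows from (4) and (14).

For $d=1$ we need to show that the influence of the boundary takes of order $L^2$ steps to become appreciable. Let $L=18T$ with $T\ge3$ an integer, so that $\Gamma\asymp1/T$. The tilted kernel $g(x)k(x,\theta)$ maps $1$ to $f$, gives the same iterates in (2), and is normalized for $|\theta|<6T$. All iterates are positive and constant on shells, so all integrals are finite. By the remark after Proposition 3.1, (7) and (8) hold for $\eta$ supported in $B_{5T}$, with $1$ in place of $p$ and $gf_j$ in place of $f_j$. Both initial divergences are zero.

In (7), let $\eta=1$ on $B_{4T}$, falling linearly to zero at radius $5T$. Then $\omega\le4/T$, and $\int(1-\sqrt{p_j})^2\le CT$ by (5). Summing gives
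$$\sum_{j<m}D_{3T}(f,gf_j)\le Cm/T.$$
In (8), let $\eta=1$ on $B_T$, falling linearly to zero at radius $2T$. Then $\omega\le4/T$, and $\omega=0$ outside $B_{3T}$. Summing again gives $D_1(f,gf_j)\le Cm/T^3$ for all $j\le m$. By (4) and (6),
$$\int_{A_0}(\sqrt{f_0}-\sqrt{f_j})^2\le Cm/T^3.$$
With $T$ a sufficiently large multiple of $\lceil\sqrt m\rceil$, the right side is at most $c_0\Gamma/4$. Then (14) and the triangle inequality give $D_1(f,f_j)\ge c_0\Gamma/4\asymp m^{-1/2}$. ∎

So the worst-case number of iterations before the divergence on a given unit ball first falls below a small $\delta$ is of order $\delta^{-2}$ on the line. In the plane its logarithm is of order $1/\delta$. In three dimensions it has no bound independent of the domain.

In three dimensions one fixed kernel suffices for this. If Example 2.1 is restricted to $\Theta=B_S$, finite speed gives $p_m=1$ on $B_{S-2m}$.

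## 6 Signed solutions and deconvolution

We return to the proposal of Chae et al. (2017, Section 6). Let $u$ be a bounded solution of $Ku=h$, of arbitrary sign, and let $t>\sup|u|$. Run (2) with $f=h+tK1$ and $p_0=t$, and estimate $u$ by $u_m=p_m-t$. Any other constant start gives the same iterates from $m=1$ on.

**Theorem 6.1.** *(a) Let $k$ be local and $u$ bounded. Then $Ku_m\to h$ in $L^1$ on bounded sets if $d=1$, if $d=2$ and $u$ tends to zero at infinity, or if $d\ge3$ and $u\in L^{2d/(d-2)}$.*

*(b) For each $d\ge3$ there are a bounded local kernel, with $K$ injective and $K1\le2$, and a bounded $u\ne0$ belonging to $L^\nu$ for every $\nu>2d/(d-2)$, such that $u_m=0$ for all $m$ and all $t>\sup|u|$.*

*Proof.* (a) By (4), $D_R(u+t,t)\le t^{-1}\int_{B_R}u^2$. In the first two cases this is clearly $o(R^2)$. In the third, Hölder's inequality gives
$$\int_{B_R\setminus B_S}u^2\le CR^2\,\|u\mathbf 1_{B_S^c}\|_{2d/(d-2)}^2,$$
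and $S$ may be taken arbitrarily large. So Theorem 3.1 applies in each case.

(b) Use Lemma 4.1 with $P_n=|A_n|$ and $r_n=(n+2)^{-d/2}/\log(n+2)$. Then $q=1$, $\Phi_n\asymp P_nr_n$ and $\sum P_nr_n^2<\infty$. By (11),
$$y_n\asymp1/\Phi_n\asymp(n+2)^{1-d/2}\log(n+2).$$
So $u$ is bounded, and $\sum P_ny_n^\nu<\infty$ whenever $\nu(d-2)/2>d$. By (12), $K^*(f/f_0)=1$ for every $t$. ∎

The failure in Example 2.1 is not confined to constant starts. The wrong fit attracts a large set of starting values, and the iteration can also oscillate forever.

**Theorem 6.2.** *Take $k$, $p$ and $f$ from Example 2.1.*

*(a) If $D_R(1,p_0)=o(R^2)$, then $f_m\to1$ in $L^1$ on bounded sets.*

*(b) For some start $\frac12\le p_0\le\frac32$, both $f$ and $1$ are limit points of $(f_m)$ in $L^1(B_1)$.*

*Proof.* (a) Apply Theorem 3.1 to the tilted kernel with $q=1$ and $g=f\ge\frac12$, and use (6).

(b) We define $p_0$ in stages, starting with $p_0=1$ on $B_{R_1}$, where $R_1=1$. Suppose it has been fixed on $B_{R_i}$. Extend it provisionally by $p$ if $i$ is odd, and by $1$ if $i$ is even. By Theorem 3.1 or part (a), there is an $m_i\ge i$ such that $f_{m_i}$ is within $1/i$ of $f$ or $1$, respectively, in $L^1(B_1)$. Now fix the provisional values up to radius $R_{i+1}=R_i+2m_i+2$. By finite speed, later stages do not change $f_{m_i}$ on $B_1$. ∎

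Lastly, some restriction on the spread of the kernel is needed even when $d=1$. Boundedness of the integrals of $k$ in each variable is not enough.

**Theorem 6.3.** *There are a smooth even probability density $\kappa$ on $\mathbb R$ and a bounded $u$, with $\kappa*u\ne0$, such that the kernel $k(x,\theta)=\kappa(x-\theta)$ gives $u_m=0$ for all $m$ and all $t>\sup|u|$.*

*Proof.* We use Malliavin's theorem in the following form (Rudin, 1962, Section 7.6). In the algebra of absolutely convergent Fourier series, some real-valued function lies outside the closed ideal generated by its square. Let $a\in\ell^1(\mathbb Z)$ be its coefficients, so that $a_{-n}=\overline{a_n}$. The Hahn–Banach theorem gives $b\in\ell^\infty(\mathbb Z)$ with $a*a*b=0$ and $a*b\ne0$.

Let $\Psi\ge0$ be an even Schwartz function whose Fourier transform is supported in some $[-\Omega,\Omega]$ and has no zero in $[-2\pi,2\pi]$. A rescaled square of a real, even, band-limited Schwartz function will do. For a bounded sequence $c$, write
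$$[c]_j(x)=\sum_nc_n\Psi^{*j}(x-n).$$
If $c\ne0$ then $[c]_j\ne0$, because its transform is $\widehat\Psi^{\,j}$ times a non-zero $2\pi$-periodic distribution.

Fix $\xi>2\Omega$ and put
$$\kappa_0(x)=[\,|a|\,]_1(x)+\operatorname{Re}\{e^{i\xi x}[a]_1(x)\},\qquad v(x)=e^{i\xi x}[b]_1(x).$$
The function $\kappa_0$ is non-negative, even, smooth and integrable. It is the sum of three pieces with disjoint spectra centered at $0$ and $\pm\xi$. Only the piece at $\xi$ meets the spectrum of $v$. Hence
$$\kappa_0*v=\tfrac12e^{i\xi x}[a*b]_2\ne0,\qquad\kappa_0*\kappa_0*v=\tfrac14e^{i\xi x}[a*a*b]_3=0.$$
Let $\kappa=\kappa_0/\int\kappa_0$. Take for $u$ the real or imaginary part of $v$, whichever has $\kappa*u\ne0$. Then $K^*(f/f_0)=1+t^{-1}\kappa*\kappa*u=1$. ∎

## 7 Conclusion

For kernels of bounded range, the EM algorithm keeps fitting exact data well beyond the integrable case. The dividing line is the one between recurrence and transience of random walk. Data from bounded non-negative solutions are always fitted locally in one and two dimensions, at least on average over iterations. In three dimensions they need not be, even for ordinary deconvolution, and enlarging the additive shift does not help.

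Three questions remain open. We have not decided whether $f_m$ converges without averaging when $D_R(p,p_0)$ has exact order $R^2$, a case that includes general bounded solutions in the plane. Our convergence theorems do not cover kernels with light tails and unbounded support, such as the normal kernel. Finally, the kernels in Theorem 5.1(b) depend on $m$, so a fixed convolution kernel may admit better rates when $d\le2$.

## References

Chae, M., Martin, R., and Walker, S. G. (2017). Applications of an algorithm for solving Fredholm equations of the first kind. arXiv:1709.02695.

Clason, C., Kaltenbacher, B., and Resmerita, E. (2018). Regularization of ill-posed problems with non-negative solutions. arXiv:1805.01722.

Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1, 205–237.

Gaffney, M. P. (1959). The conservation property of the heat equation on Riemannian manifolds. *Communications on Pure and Applied Mathematics*, 12:1–11.

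Gallay, T. and Slijepčević, S. (2001). Energy flow in formally gradient partial differential equations on unbounded domains. *Journal of Dynamics and Differential Equations*, 13:757–789.

Gallay, T. and Slijepčević, S. (2015). Distribution of energy and convergence to equilibria in extended dissipative systems. *Journal of Dynamics and Differential Equations*, 27:653–682. arXiv:1212.1573.

Lucy, L. B. (1974). An iterative technique for the rectification of observed distributions. *Astronomical Journal*, 79:745–754.

Malliavin, P. (1959). Impossibilité de la synthèse spectrale sur les groupes abéliens non compacts. *Publications Mathématiques de l'IHÉS*, 2.

Nash-Williams, C. St. J. A. (1959). Random walk and electric currents in networks. *Proceedings of the Cambridge Philosophical Society*, 55:181–194.

Pouchol, C. and Verdier, O. (2019). The ML-EM algorithm in continuum: sparse measure solutions. arXiv:1909.01966.

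Resmerita, E., Engl, H. W., and Iusem, A. N. (2007). The expectation-maximization algorithm for ill-posed integral equations: a convergence analysis. *Inverse Problems*, 23:2575–2588.

Richardson, W. H. (1972). Bayesian-based iterative method of image restoration. *Journal of the Optical Society of America*, 62:55–59.

Rudin, W. (1962). *Fourier Analysis on Groups*. Interscience, New York.

Schwartz, L. (1948). Sur une propriété de synthèse spectrale dans les groupes non compacts. *Comptes Rendus de l'Académie des Sciences, Paris*, 227:424–426.

Vardi, Y. and Lee, D. (1993). From image deblurring to optimal investments: maximum likelihood solutions for positive linear inverse problems. *Journal of the Royal Statistical Society, Series B*, 55:569–612.
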